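\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Tw}{T_{\mathrm{w}}}
\newcommand{\Tu}{T_{\mathrm{u}}}

\begin{document}

\title{On the Complexity of the Fused Lasso under Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With the identity design, the solution path of the 1D fused lasso has at most $n$ linear segments if the weights are equal, and $\Theta(n^2)$ in the worst case if they are not. We show that an arbitrarily small convolution destroys these bounds. For the two-tap filter $(1,\rho)$ and arbitrary weights, the worst-case number of segments is exactly $(3^{n-1}+1)/2$ for every $\rho\in(0,1]$, which is the most that any design of full column rank allows. For every $\rho\in(-1,0)$ it is $n^{\Theta(\log n)}$. The latter rate also holds for denoising under AR(1) noise with any positive correlation. Finally, every blur with at least two taps has inputs with $2^{\Omega(n)}$ segments, even when all the weights are equal.
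\end{abstract}

\section{Introduction}

Total variation deconvolution estimates a piecewise constant signal from a filtered observation $y$ by solving
\begin{equation}\label{eq:problem}
\underset{x\in\mathbb{R}^n}{\text{minimize}}\;\;\frac12\|y-Ax\|_2^2+\gamma\sum_{i=1}^{n-1}\alpha_i|x_{i+1}-x_i|.
\end{equation}
Here $n\ge2$, $\gamma>0$, the weights $\alpha_i$ are nonnegative, and $A$ is convolution with a filter $h=(h_0,\dots,h_w)$, $h_0h_w\neq0$. That is, $A\in\mathbb{R}^{(n+w)\times n}$ and $A_{ij}=h_{i-j}$, with $h$ extended by zeros. We call $h$ a \emph{blur} if $h\geq0$ and $w\ge1$.

Since $A$ has full column rank, \eqref{eq:problem} has a unique solution $x^*(\gamma)$, which is continuous and piecewise linear in $\gamma$ \cite{tt}. Path algorithms, such as those of \cite{tt,hoefling,lilo}, visit its linear segments one at a time, so their cost is at least the number $T$ of segments. For a fixed filter, let $\Tw(n)$ be the largest $T$ over all $y$ and $\alpha$, and let $\Tu(n)$ be the largest $T$ over all $y$ when every weight is $1$.

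The case $A=I$ is well understood. With equal weights, neighbors that fuse never separate, so $\Tu(n)\le n$ \cite{friedman,tt}. Bento, Furmaniak and Ray \cite{bfr} showed that unequal weights let neighbors fuse and un-fuse repeatedly, and that $\Tw(n)=\Theta(n^2)$.

At the other extreme, Mairal and Yu \cite{my} proved that a lasso with $p$ variables has exactly $(3^p+1)/2$ segments in the worst case. Their result transfers to the penalty in \eqref{eq:problem} by a change of variables, but it needs a design built for the purpose, one column at a time. The exponential example of \cite{gjm} for support vector machines is also purpose-built, and Gaussian perturbation of the design makes the lasso path polynomially long with high probability \cite{ls}. A diagonal dominance condition on the design is known to rule out un-fusing \cite{duan}. Without such a condition, recent work on tuning the weighted fused lasso uses the trivial count $3^{n-1}$ \cite{lnn}.

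This leaves open how far the polynomial bound of \cite{bfr} extends beyond $A=I$. The mildest extension is a two-tap filter. Up to scaling and reversal, which do not affect $\Tw$ or $\Tu$, every such filter other than $(1,-1)$ is $(1,\rho)$ with $-1<\rho\le1$. The variables still form a chain, and the singular values of $A$ lie within $|\rho|$ of $1$.

$\bullet$ We show that the bound fails for every $\rho\ne0$, and we determine what replaces it. The middle row of the following table is the known case.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
filter $(1,\rho)$ & equal weights, $\Tu(n)$ & arbitrary weights, $\Tw(n)$\\ \hline
$-1<\rho<0$ & at most $n$ & $n^{\Theta(\log n)}$\\
$\rho=0$ & at most $n$ \cite{friedman} & $\Theta(n^2)$ \cite{bfr}\\
$0<\rho\le1$ & at least $2^{\lfloor n/2\rfloor}$ & exactly $(3^{n-1}+1)/2$
\end{tabular}
\end{center}
We then extend the lower bounds to longer filters: $\Tu$ is exponential for every blur, and $\Tw$ is superpolynomial for almost every filter. In all of our examples the design is fixed in advance, and only the input and the weights are chosen.

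\section{Main results}

We write $Q=A^\top A$ and $b=A^\top y$. Since $A^\top$ is onto, we may choose $b\in\mathbb{R}^n$ in place of $y$. We use the following notation.
\begin{itemize}
\item \emph{Edge} $i$ joins $x_i$ and $x_{i+1}$. We set $d_i=x_{i+1}-x_i$ and write $d=Dx$. The \emph{pattern} of $x$ is $\sign(d)\in\{-1,0,1\}^{n-1}$.
\item $\partial|d_i|$ is $\{\sign d_i\}$ if $d_i\ne0$, and $[-1,1]$ otherwise.
\item $\clip(S;a)$ is the point of $[-a,a]$ closest to $S$, and $e_i$ is the $i$th unit vector.
\end{itemize}
Constants in asymptotic notation may depend on the filter. Our proofs rest on four observations.

{\bf 1)} We have $x=x^*(\gamma)$ if and only if there is $z\in\mathbb{R}^{n-1}$ with
\begin{equation}\label{eq:kkt}
Qx+D^\top z=b,\qquad z_i\in\gamma\alpha_i\,\partial|d_i|\quad\text{for all } i.
\end{equation}
The first equation gives $z_i=\sum_{j\le i}(Qx-b)_j$, so $z$ is affine in $\gamma$ on every segment of the path.

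{\bf 2)} For a fixed pattern $s$, the solutions $(x,z,b,\gamma)$ of \eqref{eq:kkt} are closed under addition and positive scaling. So, for fixed $b$, the values of $\gamma$ with pattern $s$ form an interval on which $x^*$ is affine. Hence $T$ is at most the number of patterns on the path.

Suppose that $s$ occurs at $(x,z,b,\gamma)$ and $-s$ at $(x',z',b,\gamma')$. Then $(x-x',z-z',0,\gamma+\gamma')$ solves \eqref{eq:kkt} with pattern $s$. The solution for $b=0$ is $0$, so $s=0$. We recover the bound of \cite{my},
\begin{equation}\label{eq:max}
T\le(3^{n-1}+1)/2.
\end{equation}

{\bf 3)} Suppose that all weights are positive. We say that a pattern occurs \emph{strictly} at $\gamma$ if $|z_i|<\gamma\alpha_i$ whenever $d_i=0$. If $d_i\ne0$ at some point of a segment, then $z_i=\pm\gamma\alpha_i$ near that point, and therefore on the whole segment, with the same sign. So two patterns that occur strictly on one segment are equal. Hence $T$ is at least the number of patterns that occur strictly.

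{\bf 4)} For the filter $(1,\rho)$, the matrix $Q$ is tridiagonal, with diagonal $1+\rho^2$ and off-diagonal $\rho$. Thus $Q=\diag(m)-\rho D^\top D$, where $m_i\in(0,4]$ is the $i$th row sum of $Q$. Put $p_i=z_i-\rho d_i$ and $p_0=p_n=0$. Then \eqref{eq:kkt} becomes
\begin{align}
&p_i=p_{i-1}+m_ix_i-b_i, && 1\le i\le n,\label{eq:node}\\
&p_i+\rho d_i\in\gamma\alpha_i\,\partial|d_i|, && 1\le i<n.\label{eq:edge}
\end{align}
If $\rho<0$, then \eqref{eq:edge} makes $d_i$ a nondecreasing function of $p_i$,
\begin{equation}\label{eq:soft}
d_i=\big(p_i-\clip(p_i;\gamma\alpha_i)\big)/|\rho|.
\end{equation}
If $\rho>0$ and $|p_i|<\gamma\alpha_i$, then \eqref{eq:edge} has three solutions, one of each sign,
\begin{equation}\label{eq:three}
d_i=\frac{-\gamma\alpha_i-p_i}{\rho},\qquad d_i=0,\qquad d_i=\frac{\gamma\alpha_i-p_i}{\rho}.
\end{equation}
For the middle one, $|z_i|=|p_i|<\gamma\alpha_i$.

$\bullet$ Our first two results concern $\rho>0$. We solve \eqref{eq:node} and \eqref{eq:edge} along the chain, make a free choice in \eqref{eq:three} at each edge, and let the last equation tell us where on the path these choices occur. As in \cite{my}, each new variable works at its own scale.

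\begin{theorem}\label{th:three}
Let $0<\rho\le1$ and $\Lambda=14/\rho$. For the filter $(1,\rho)$ we have $\Tw(n)=(3^{n-1}+1)/2$. This value is attained by $y=(0,\dots,0,1)$ and $\alpha_i=\Lambda^{i-1}$.
\end{theorem}

\begin{proof}
Fix any $s\in\{-1,0,1\}^{n-1}$. We build a solution with pattern $s$ for $\gamma=1$ and $b=t_se_n$, where $t_s$ is determined last.

Start from $x_1=0$, so that $p_1=0$. Suppose that $|x_i|<\alpha_i$ and $|p_i|<\alpha_i$, and take the value $d_i$ in \eqref{eq:three} that has sign $s_i$. Then $|d_i|<2\alpha_i/\rho$ and $|x_{i+1}|<3\alpha_i/\rho$. If $i+1<n$, then \eqref{eq:node} gives
\[
|p_{i+1}|\le|p_i|+4|x_{i+1}|<13\alpha_i/\rho<\alpha_{i+1},
\]
so we can continue. Only the equation $p_n=0$ remains, and it holds for $t_s=p_{n-1}+m_nx_n$.

The construction is odd in $s$, so $t_{-s}=-t_s$. If $s\ne0$ then $x\neq0$, so $t_s\ne0$. Hence $t_s>0$ for exactly $(3^{n-1}-1)/2$ patterns. The stated input has $b=\rho e_n$, so by scaling each of these patterns occurs strictly at $\gamma=\rho/t_s$. The zero pattern occurs strictly for large $\gamma$. Observation 3 and \eqref{eq:max} complete the proof.
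\end{proof}

With equal weights, the separation of scales has to come from the input. We keep every $p_i$ just below $\gamma$, where two of the three choices in \eqref{eq:three} are small.

\begin{theorem}\label{th:two}
Let $0<\rho\le1$. For the filter $(1,\rho)$ we have $\Tu(n)\ge2^{\lfloor n/2\rfloor}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor n/2\rfloor$. We use vectors $b$ and $x$ that change sign when the chain is reversed, and a vector $p$ that is unchanged. It then suffices to check \eqref{eq:node} and \eqref{eq:edge} on the right half. For odd $n$, equation \eqref{eq:node} holds automatically at the center.

Shift the indices so that the last $k$ variables are $x_1,\dots,x_k$. The left neighbor of $x_1$ is $0$ if $n$ is odd and $-x_1$ if $n$ is even, so $x_1=d_0$ or $x_1=d_0/2$, respectively. Let $\Lambda=14/\rho$, let $\epsilon>0$ be small, and put
\[
b_i=\epsilon\Lambda^i\quad(1\le i<k),\qquad b_k=1.
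\]
In terms of $q_i=p_i-\gamma$, equations \eqref{eq:node} read
\begin{equation}\label{eq:q}
q_i=q_{i-1}+m_ix_i-\epsilon\Lambda^i\quad(1\le i<k),\qquad \gamma=1-q_{k-1}-m_kx_k.
\end{equation}

Start from $q_0=-\epsilon$. At each edge $i=0,\dots,k-1$, choose freely between $d_i=0$ and $d_i=-q_i/\rho$. The choices determine $x$ and $q$, and then $\gamma$, through \eqref{eq:q}. We claim that
\begin{equation}\label{eq:inv}
-2\epsilon\Lambda^i<q_i<0,\qquad 0\le x_{i+1}\le3\epsilon\Lambda^i/\rho\qquad(0\le i<k).
\end{equation}
This is clear for $i=0$. If it holds for $i-1$, then $|q_{i-1}+m_ix_i|\le12\epsilon\Lambda^{i-1}/\rho<\epsilon\Lambda^i$, which gives the bounds on $q_i$. Hence $0\le d_i\le2\epsilon\Lambda^i/\rho$, which gives the bounds on $x_{i+1}$.

For fixed $n$ and $\epsilon\to0$ we therefore have
\begin{equation}\label{eq:small}
x=\mathcal{O}(\epsilon),\qquad \gamma=1+\mathcal{O}(\epsilon),\qquad b=D^\top\mathbf{1}+\mathcal{O}(\epsilon).
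\end{equation}
For small $\epsilon$, \eqref{eq:inv} gives $0<p_i<\gamma$ for $0\le i<k$, and our two choices are the last two solutions in \eqref{eq:three}. The vector $b$ does not depend on the choices. So $2^k$ different patterns occur strictly on one path.
\end{proof}

$\bullet$ Our next two results concern $\rho<0$. The upper bound uses a halving recursion, in the spirit of Gusfield's bound for parametric shortest paths \cite{gusfield}. The statement about equal weights is an instance of the diagonal dominance principle of \cite{duan}, and we include a direct proof.

\begin{theorem}\label{th:upper}
Let $-1<\rho<0$. For the filter $(1,\rho)$ we have $\Tw(n)\le n^{\log_2n+\mathcal{O}(1)}$ and $\Tu(n)\le n$.
\end{theorem}

\begin{proof}
Fix $b$ and $\alpha$, and let $I=\{a,\dots,a'\}$ be a set of $L$ consecutive edges. A \emph{local solution} on $I$ at $\gamma$ consists of numbers $x_a,\dots,x_{a'+1}$ and $p_a,\dots,p_{a'}$ that satisfy \eqref{eq:edge} for $i\in I$ and \eqref{eq:node} for $a<i\le a'$. The \emph{lifetime} of $s\in\{-1,0,1\}^I$ is the set of $\gamma>0$ at which some local solution has pattern $s$. It is a projection of a convex set, and hence an interval.

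We first show that each $\gamma$ lies in at most $4L^2$ lifetimes. Let $\Delta x,\Delta d,\Delta p$ be the differences between two local solutions at $\gamma$. Suppose that $\Delta p_{l-1}\ge0>\Delta p_l$. Then $\Delta x_l<0$ by \eqref{eq:node}, and $\Delta d_l\le0$ by \eqref{eq:soft}. So $\Delta x_{l+1}<0$ and $\Delta p_{l+1}<0$, and by induction $\Delta p$ stays negative to the end of $I$. It is therefore impossible to have
\begin{equation}\label{eq:forbid}
\Delta p_i>0,\quad\Delta p_k<0,\quad\Delta p_j>0\qquad\text{with } i<k<j.
\end{equation}

Encode a pattern by $2L$ bits, namely the truth values of $p_i>\gamma\alpha_i$ and of $p_i\ge-\gamma\alpha_i$. No three bits take all eight combinations of values. Indeed, the two bits of one edge take at most three combinations, and by \eqref{eq:forbid} bits of edges $i<k<j$ cannot take both $(1,0,1)$ and $(0,1,0)$. By Sauer's lemma \cite{sauer}, a set of binary strings of length $2L$ with this property has at most $1+2L+\binom{2L}{2}\le4L^2$ elements.

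Now let $M_j$ be the largest number of nonempty lifetimes over all $I$ with at most $2^j$ edges, so $M_0\le3$. Split such an $I$ into two parts with at most $2^{j-1}$ edges each. A pattern on $I$ with a nonempty lifetime is a pair of patterns on the parts whose lifetimes meet. Mark one common point for each such pair. In each pair, one of the two lifetimes contains the first marked point of the other. There are at most $2M_{j-1}$ lifetimes in the two parts, and the first marked point of each lies in at most $4^j$ lifetimes of the opposite part. Hence
\[
M_j\le2\cdot4^jM_{j-1},\qquad\text{and so}\qquad M_j\le3\cdot2^{j^2+2j}.
\]
Observation 2, with $j=\lceil\log_2n\rceil$, gives the bound on $\Tw(n)$.

Finally, let all weights be $1$, and differentiate with respect to $\gamma$ on an open interval where the pattern $s$ is constant. By \eqref{eq:soft}, $\dot d_i=0$ if $s_i=0$, and $\dot d_i=(\dot p_i-s_i)/|\rho|$ otherwise. Suppose that $\max_i\dot p_i>1$, and let $i$ be the first maximizer, so $0<i<n$. Then $\dot x_i>0$ by \eqref{eq:node}, and $\dot d_i\ge0$. Thus $\dot x_{i+1}>0$ and $\dot p_{i+1}>\dot p_i$, a contradiction. By symmetry, $|\dot p_i|\le1$ for all $i$. Hence every $|d_i|$ is nonincreasing in $\gamma$, and at most $n$ patterns occur.
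\end{proof}

\begin{theorem}\label{th:lower}
Let $-1<\rho<0$. For the filter $(1,\rho)$ we have $\Tw(n)\ge n^{(1/8-o(1))\log_2n}$.
\end{theorem}

The idea is the following. If the penalized edges are far apart and their weights decay geometrically, influence travels almost entirely from left to right. The chain then evaluates a composition $\Phi$ of increasing maps of the real line. Such maps cannot fold the line, but they can be undone. If $\psi$ is a zigzag that stays close to the identity, then $\Phi^{-1}(\psi(\Phi(0)))$ changes sign whenever $\Phi(0)$ passes a tooth of $\psi$. So roughly doubling the length of the composition multiplies the number of oscillations by the number of teeth. A similar recurrence underlies Carstensen's lower bound for parametric shortest paths \cite{carstensen}, and the use of inverses recalls Barrington's commutators \cite{barrington}.

Set
\[
\omega=-\rho,\qquad\theta=\frac{1-\omega}{2\omega},\qquad R=1+\theta,
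\]
and let $t=1/\gamma$ range over $[1,2]$. Let $g(S)=S+\theta\max(S,0)$, which has slope $1$ to the left of $0$ and slope $R$ to the right. A \emph{letter} is one of the maps $g$, $g^{-1}$, or $S\mapsto S+\beta_0+\beta_1t$ with $|\beta_0|,|\beta_1|\le3$. A \emph{word} $\Phi_t$ of length $L$ is a composition of $L$ letters. It is an increasing bijection with slopes in $[R^{-L},R^L]$, and its inverse is also a word of length $L$.

We say that a function of $t$ \emph{alternates $N$ times with margin $\delta$} if there are $t_0<\dots<t_N$ in $[1,2]$ at which its values alternate in sign and have absolute value at least $\delta$.

\begin{lemma}\label{lem:word}
Let $J\ge0$ and $L=(6J+1)2^J$. There is a word $\Phi_t$ of length at most $L$ such that $\Phi_t(0)$ alternates $2^{J(J+1)/2}$ times with margin $2^{-\mathcal{O}(L)}$.
\end{lemma}

\begin{proof}
Suppose that $\Phi_t$ has length at most $\ell$, and that $\Phi_t(0)$ alternates $N$ times with margin $\delta\le1$, at $t_0<\dots<t_N$. Given $k\ge1$, let $\eta=\delta/(2kR)$ and $\sigma_0=0$. Let $\sigma_{i+1}-\sigma_i$ be $\eta$ for even $i$ and $R\eta$ for odd $i$, so that $\sigma_k\le\delta/2$. Let $\psi$ satisfy $\psi(0)=-\theta\eta/2$ and have slope $R$ on $[\sigma_i,\sigma_{i+1}]$ for even $i<k$, and slope $1/R$ for odd $i<k$. Then
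\begin{equation}\label{eq:zigzag}
\psi(\sigma_i)-\sigma_i=(-1)^{i+1}\theta\eta/2\qquad(0\le i\le k).
\end{equation}

We can take $\psi$ to be a word of length at most $6k$. Indeed, $S\mapsto\sigma+g^{\pm1}(S-\sigma)$ has three letters, fixes $(-\infty,\sigma]$, and has slope $R^{\pm1}$ to the right of $\sigma$. Apply two such maps at each of $\sigma_{k-1},\dots,\sigma_1$, in this order, using $g^{-1}$ at odd indices and $g$ at even ones. Then apply $g$ once, and translate by $-\theta\eta/2$.

Consider the word $\Psi_t=\Phi_t^{-1}\circ\psi\circ\Phi_t$, of length at most $2\ell+6k$. Whenever $\Phi_t(0)=\sigma_i$, we have
\[
\Psi_t(0)=\Phi_t^{-1}(\psi(\sigma_i))-\Phi_t^{-1}(\sigma_i).
\]
By \eqref{eq:zigzag}, this number has sign $(-1)^{i+1}$ and absolute value at least
\[
\delta'=\frac{\theta\delta}{4kR^{\ell+1}}\le1.
\]
On each of the $N$ intervals $(t_a,t_{a+1})$, the continuous function $\Phi_t(0)$ visits $\sigma_0,\dots,\sigma_k$ in increasing or in decreasing order. Hence $\Psi_t(0)$ alternates $kN$ times with margin $\delta'$.

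Start from the letter $S\mapsto S+2t-3$, for which $\ell=N=\delta=1$, and apply this step with $k=2,4,\dots,2^J$. After step $j$ the length is at most $(6j+1)2^j$, and the number of alternations is $2^{1+\dots+j}$. Step $j$ increases $\log(1/\delta)$ by $\mathcal{O}(j2^j)$, and these increments sum to $\mathcal{O}(L)$.
\end{proof}

A penalized edge will act as a \emph{gate}, by which we mean a map $S\mapsto S+\clip(\theta S+ft;a)$ with $f\in\mathbb{R}$ and $a\ge0$. A sequence of $G$ gates defines
\begin{equation}\label{eq:gates}
S_0=0,\qquad S_k=S_{k-1}+\clip(\theta S_{k-1}+f_kt;\,a_k)\quad(1\le k\le G).
\end{equation}

\begin{lemma}\label{lem:gate}
For every word $\Phi_t$ of length at most $L$ there are $G\le3L$ gates with $\sum_ka_k\le2^{\mathcal{O}(L)}$, an integer $j\ge0$ and a real $\lambda$ such that $S_G=R^j\Phi_t(0)+\lambda t$ for all $t\in[1,2]$.
\end{lemma}

\begin{proof}
One gate can add any constant $c$ to a bounded function $S$ of $t$. Take $a=|c|$, and take $f$ of the sign of $c$ and large enough to saturate the clip for all $t\in[1,2]$.

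We process the letters in order. Let $X$ be the image of $0$ under the letters processed so far, so that $|X|\le9LR^L$. We maintain the identity $S=R^jX+\lambda t$, where $j\le L$ counts the letters $g^{-1}$ processed so far. Let $a=9\theta LR^{2L}$, so that $\theta R^j|X|\le a$.

For a translation by $\beta_0+\beta_1t$, add the constant $R^j\beta_0$ and replace $\lambda$ by $\lambda-R^j\beta_1$.

For $g$, first add the constant $-a/\theta$. Then apply the gate with parameters $f=-\theta\lambda$ and $a$, which adds
\[
\clip(\theta R^jX-a;\,a)=\theta R^j\max(X,0)-a.
\]
Then add the constant $a+a/\theta$. The result is $R^jg(X)+\lambda t$.

For $g^{-1}$, do the same with the two constants negated. The result is
\[
R^j\big(X+\theta\min(X,0)\big)+\lambda t=R^{j+1}g^{-1}(X)+\lambda t.
\]
Every $a_k$ that we used is at most $2^{\mathcal{O}(L)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
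Let $H=DQ^{-1}D^\top$, which is positive definite, and let $c=DQ^{-1}b$. We may choose $c\in\mathbb{R}^{n-1}$ freely. By \eqref{eq:kkt}, we have $d=c-Hz$ and $z_i=\clip(z_i+d_i/H_{ii};\gamma\alpha_i)$. Therefore
\begin{equation}\label{eq:fixed}
z_i=\clip\Big(\frac{c_i}{H_{ii}}-\sum_{j\ne i}\frac{H_{ij}}{H_{ii}}z_j;\;\gamma\alpha_i\Big).
\end{equation}

We first estimate $H$. Define
\begin{equation}\label{eq:uv}
u_i=\omega^{-i}(1-\omega^{2i}),\qquad v_j=\omega^{j}(1-\omega^{2(n+1-j)}).
\end{equation}
The first $n-1$ entries of $Qu$ and the last $n-1$ entries of $Qv$ vanish. The standard formula for the inverse of a symmetric tridiagonal matrix then gives $(Q^{-1})_{ij}=Cu_iv_j$ for $i\le j$, with a scalar $C>0$. For an integer $B\geq1$ and indices $i<j$ in $[B,n-B]$, it follows that
\begin{align*}
H_{ii}&=C(u_{i+1}v_{i+1}-2u_iv_{i+1}+u_iv_i)=C\big(2(1-\omega)+\mathcal{O}(\omega^{2B})\big),\\
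H_{ij}&=C(u_{i+1}-u_i)(v_{j+1}-v_j)=-C\omega^{j-i}\big((1-\omega)^2/\omega+\mathcal{O}(\omega^{2B})\big),
\end{align*}
and the estimate for $H_{ii}$ also holds for $H_{jj}$. So, for large $B$ and distinct $i,j\in[B,n-B]$,
\begin{equation}\label{eq:H}
-H_{ij}/H_{ii}=\omega^{|i-j|}\big(\theta+\mathcal{O}(\omega^{2B})\big),
\end{equation}
with a constant that depends only on $\omega$.

Take the word of Lemma \ref{lem:word} and its gates from Lemma \ref{lem:gate}. Then $S_G-\lambda t$ alternates $N=2^{J(J+1)/2}$ times with a margin $\delta=2^{-\mathcal{O}(L)}$. Suppose that $n\ge(G+1)B$. For $k=1,\dots,G$ and $i=kB$, set
\[
\alpha_i=\omega^ia_k,\qquad c_i=H_{ii}\,\omega^if_k.
\]
Set all other $\alpha_i$ and $c_i$ to $0$, so that the other $z_i$ vanish.

Along the path of this instance, put $\zeta_k=z_{kB}/(\gamma\omega^{kB})$, so that $|\zeta_k|\le a_k$. Divide \eqref{eq:fixed} for $i=kB$ by $\gamma\omega^{kB}$. By \eqref{eq:H}, the coefficient of $\zeta_l$ is $\theta+\mathcal{O}(\omega^{2B})$ for $l<k$, and $\mathcal{O}(\omega^{2(l-k)B})$ for $l>k$. The partial sums $\hat S_k=\zeta_1+\dots+\zeta_k$ thus satisfy
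\[
\hat S_k=\hat S_{k-1}+\clip(\theta\hat S_{k-1}+f_kt+\varepsilon_k;\,a_k),\qquad|\varepsilon_k|\le\mathcal{O}(\omega^{2B})\sum_la_l.
\]
Comparing with \eqref{eq:gates}, we get $|\hat S_k-S_k|\le R|\hat S_{k-1}-S_{k-1}|+|\varepsilon_k|$. Hence $|\hat S_G-S_G|\le2^{\mathcal{O}(L)}\omega^{2B}$ on $[1,2]$. This is less than $\delta$ for some $B=\mathcal{O}(L)$, and then $\hat S_G-\lambda t$ alternates $N$ times with a positive margin.

By observation 1, $z/\gamma$ is affine in $t$ on each segment of the path, and so is $\hat S_G-\lambda t$. A continuous function that alternates $N$ times needs at least $N$ affine pieces, because its slope must change sign at least $N-1$ times. So $T\ge2^{J(J+1)/2}$.

The construction applies whenever $n\ge(3L+1)B$, and $(3L+1)B=\mathcal{O}(J^24^J)$. We can therefore take $J=(1/2-o(1))\log_2n$.
\end{proof}

\begin{remark}
The zero weights above can be replaced by small positive ones, since this changes each $\varepsilon_k$ by an arbitrarily small amount.
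\end{remark}

\begin{remark}
Theorems \ref{th:upper} and \ref{th:lower} still hold if $Q_{11}$ and $Q_{nn}$ are replaced by a constant $\tau>\omega$. The proof of Theorem \ref{th:upper} only needs $m_i>0$. In \eqref{eq:uv}, the coefficient $-1$ inside both parentheses becomes $(1-\tau)/(\omega^2(\tau-\omega^2))$, which leaves \eqref{eq:H} unchanged.

The choice $\tau=1$ is denoising by generalized least squares under stationary AR(1) noise with correlation $\omega$. The choice $\tau=1-\omega+\omega^2$ is, up to scale, the problem of \cite{bfr} with an added penalty $\frac{\mu}{2}\|Dx\|_2^2$, where $\mu=\omega/(1-\omega)^2$. So any $\mu>0$ raises the worst case from $\Theta(n^2)$ to $n^{\Theta(\log n)}$.
\end{remark}

$\bullet$ Our last result concerns longer filters. Let
\[
r_k=\sum_jh_jh_{j+k},\qquad\kappa=\sum_{k=1}^wk\,r_k.
\]
Every blur has $\kappa>0$, because $r_k\ge0$ for all $k$ and $r_w=h_0h_w>0$. For each $w\ge1$, the filters that the next theorem does not cover form a set of measure zero.

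\begin{theorem}\label{th:filters}
Let $h$ be a filter with $w\ge1$, and let $n=wn'$ for an integer $n'\ge2$.
\begin{enumerate}
\item If $\kappa>0$, then $\Tw(n)\ge(3^{n'-1}+1)/2$ and $\Tu(n)\ge2^{\lfloor n'/2\rfloor}$.
\item If $\kappa<0$ and $\sum_jh_j\ne0$, then $\Tw(n)\ge n^{(1/8-o(1))\log_2n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Divide the variables into $n'$ consecutive blocks of length $w$. Let $P\in\mathbb{R}^{n\times n'}$ be the matrix that repeats each coordinate $w$ times. Since $Q_{ij}=r_{|i-j|}$, the matrix $\bar Q=P^\top QP$ is tridiagonal, with off-diagonal $\kappa$ and diagonal $w(\sum_jh_j)^2-2\kappa$. It is positive definite for every $n'$, so its diagonal is at least $2|\kappa|$.

Hence $\bar Q$ is a positive multiple of the matrix in observation 4, for some $\rho\in[-1,1]$ with the sign of $\kappa$. The value $\rho=-1$ would require $\kappa<0$ and $\sum_jh_j=0$, which we have excluded. The positive multiple only rescales the solution. So Theorems \ref{th:three}, \ref{th:two} and \ref{th:lower} provide instances $(\bar Q,\bar b,\bar\alpha)$ on $n'$ variables, and it remains to lift them.

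Give the edges between blocks the weights $\bar\alpha$, and choose any $b$ with $P^\top b=\bar b$. If $(\bar x,\bar z)$ solves \eqref{eq:kkt} for the small instance, put
\[
x=P\bar x,\qquad z_i=\sum_{j\le i}(Qx-b)_j.
\]
The entries of $Qx-b$ sum to zero, so $Qx+D^\top z=b$. Also $z_{wj}=\bar z_j$ for all $j<n'$. Thus $x=x^*(\gamma)$ provided that $|z_i|<\gamma\alpha_i$ on the edges inside the blocks.

For $\Tw$, choose a compact interval of positive $\gamma$ whose interior contains all the breakpoints of the small instance. The vector $z$ is bounded on this interval, so large enough weights inside the blocks satisfy the condition, and every segment survives.

For $\Tu$, let $z^0$ be $1$ on the edges between blocks and $0$ elsewhere. By \eqref{eq:small}, we have $\bar b=P^\top D^\top z^0+\mathcal{O}(\epsilon)$, so we can choose $b=D^\top z^0+\mathcal{O}(\epsilon)$. At each of the solutions built in Theorem \ref{th:two}, we then have $z=z^0+\mathcal{O}(\epsilon)$ and $\gamma=1+\mathcal{O}(\epsilon)$. For small $\epsilon$ the condition holds with unit weights, and all $2^{\lfloor n'/2\rfloor}$ patterns occur strictly.
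\end{proof}

\section{Numerical examples}

We give two small instances for the filter $(1,1)$. Each row of the tables can be checked by substitution in \eqref{eq:kkt}.

The first is the instance of Theorem \ref{th:three} with $n=3$, so $\alpha=(1,14)$ and $b=e_3$. It has five segments, separated by $1/\gamma=10/3$, $29$, $115/3$ and $137/3$.
\begin{center}
\begin{tabular}{c|c|c|c}
$1/\gamma$ & $x^*/\gamma$ & $z/\gamma$ & pattern\\ \hline
$1$ & $(0.1,0.1,0.1)$ & $(0.3,0.7)$ & $(0,0)$\\
$7$ & $(0,1,1)$ & $(1,4)$ & $(+,0)$\\
$37$ & $(0,1,11)$ & $(1,14)$ & $(+,+)$\\
$42$ & $(0,0,14)$ & $(0,14)$ & $(0,+)$\\
$47$ & $(0,-1,17)$ & $(-1,14)$ & $(-,+)$
\end{tabular}
\end{center}

The second is the instance of Theorem \ref{th:two} with $n=4$ and $\epsilon=1/100$, scaled so that $b=(-200,-28,28,200)$. Although the weights are equal, the two middle variables un-fuse and then fuse again as $\gamma$ grows.
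\begin{center}
\begin{tabular}{c|c|c|c}
$\gamma$ & $x^*$ & $z$ & pattern\\ \hline
$140$ & $(-30,0,0,30)$ & $(140,138,140)$ & $(+,0,+)$\\
$145$ & $(-27,-1,1,27)$ & $(145,145,145)$ & $(+,+,+)$\\
$223$ & $(-1,-1,1,1)$ & $(197,223,197)$ & $(0,+,0)$\\
$230$ & $(0,0,0,0)$ & $(200,228,200)$ & $(0,0,0)$
\end{tabular}
\end{center}

\section{Future work}

Among the filters $(1,\rho)$ with $-1<\rho\le1$, only the identity has a weighted path of polynomial worst-case length. The sign of $\rho$ decides whether the worst case is quasi-polynomial or as large as it can be. Two constants remain undetermined. For $\rho<0$, the coefficient of $\log_2n$ in the exponent lies between $1/8$ and $1$. For $\rho>0$ and equal weights, the base of the exponential lies between $\sqrt2$ and $3$.

For longer filters, we have not treated $\kappa=0$ or $\sum_jh_j=0$, and we do not know which filters with $\kappa<0$ admit exponentially long paths. Finally, our examples use inputs or weights of exponentially different magnitudes. It would be useful to know how long the path can be, for a fixed blur, when the input and the weights are integers of polynomial size.

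\begin{thebibliography}{99}

\bibitem{tt} R.~J. Tibshirani and J.~Taylor, ``The solution path of the generalized lasso,'' \emph{Ann. Statist.}, vol.~39, no.~3, 2011.

\bibitem{hoefling} H.~Hoefling, ``A path algorithm for the fused lasso signal approximator,'' \emph{J. Comput. Graph. Statist.}, vol.~19, no.~4, 2010.

\bibitem{lilo} Y.-P. Li and H.-A. Loeliger, ``L1 regularization paths in linear models by parametric Gaussian message passing,'' arXiv:2604.16949, 2026.

\bibitem{friedman} J.~Friedman, T.~Hastie, H.~H\"ofling, and R.~Tibshirani, ``Pathwise coordinate optimization,'' \emph{Ann. Appl. Stat.}, vol.~1, no.~2, 2007.

\bibitem{bfr} J.~Bento, R.~Furmaniak, and S.~Ray, ``On the complexity of the weighted fused lasso,'' arXiv:1801.04987, 2018.

\bibitem{my} J.~Mairal and B.~Yu, ``Complexity analysis of the lasso regularization path,'' in \emph{Proc. ICML}, 2012.

\bibitem{gjm} B.~G\"artner, M.~Jaggi, and C.~Maria, ``An exponential lower bound on the complexity of regularization paths,'' \emph{J. Comput. Geom.}, vol.~3, no.~1, 2012.

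\bibitem{ls} Y.~Li and Y.~Singer, ``The well tempered lasso,'' arXiv:1806.03190, 2018.

\bibitem{duan} J.~Duan, C.~Soussen, D.~Brie, J.~Idier, and Y.-P. Wang, ``A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell_1$ norm penalized least-square problem,'' arXiv:1104.3792, 2011.

\bibitem{lnn} T.~Q. Le, A.~T. Nguyen, and V.~A. Nguyen, ``Provably data-driven multiple hyper-parameter tuning with structured loss function,'' arXiv:2602.02406, 2026.

\bibitem{gusfield} D.~Gusfield, \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{sauer} N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, no.~1, 1972.

\bibitem{carstensen} P.~J. Carstensen, \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan, 1983.

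\bibitem{barrington} D.~A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$,'' \emph{J. Comput. System Sci.}, vol.~38, no.~1, 1989.

\end{thebibliography}

\end{document}
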